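# Exact Penalization of Constrained Vector Optimization Problems by Rescaling the Objectives, with Sharp Hölder Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract** Composing each objective of a vector optimization problem with a strictly increasing continuous function leaves the solutions unchanged. We prove that, for continuous data on a compact set, such a rescaling can make a prescribed penalty term exact at all Pareto solutions at once. The term only has to vanish on the feasible set and stay away from zero on compact infeasible sets. No image regularity or calmness condition is needed. We also determine how regular the rescaling can be. For two objectives it can be chosen Lipschitz, but not always continuously differentiable. For three it can be chosen Hölder with any prescribed exponent below one, but not always absolutely continuous. For $\ell\ge4$ objectives the best Hölder exponent is $1/(\ell-2)$, and it is attained. If all local solutions are to be preserved, the same thresholds hold with $\ell+1$ in place of $\ell$. Finally, one fixed rescaling works for every compact semialgebraic problem with a continuous semialgebraic penalty term, after almost every shift of the origin and for large penalty parameters.

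**Keywords** Image space analysis · Vector optimization · Exact penalization · Monotone rescaling · Pattern avoidance

**Mathematics Subject Classification** 90C29 · 90C30 · 28A78

## 1 Introduction

This paper asks whether the failure of an exact penalty is a property of a vector optimization problem, or only of the scales on which its objectives are measured. For scalar problems, exactness of the classical penalty is equivalent to calmness [1,2]. Exactness results for vector problems likewise rest on calmness or error bounds [3,4]. When these fail, the usual remedy is to make the penalty steeper, for instance by taking a root of it when the data are subanalytic [5]. See [6] for recent work on unbounded constraint sets.

The image space analysis [7,8] treats penalization as the separation of two sets in the space of objective and constraint values [9,10]. In this framework, Zhu [11] introduced a class of vector-valued separation functions and the corresponding penalty problems. Theorem 4.2 of [11] shows that a local Pareto solution solves the penalty problem under two hypotheses: a local image regularity condition at that solution, and at least linear growth of the penalty, called Assumption $\mathcal C$.

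Pareto optimality is invariant under strictly increasing transformations of the individual objectives (see, e.g., [12]), whereas image regularity and exactness are not. Such transformations have been used to reduce scalar penalty parameters [13], to convexify regular Pareto fronts [14] and to study proper efficiency [15]. We have not found the following question in the literature.

*Can both hypotheses of Zhu's theorem be removed by rescaling the objectives, while the penalty term is left as it is? If so, how regular can the rescaling be?*

For the global solutions of a scalar problem, it suffices to flatten the scale at the optimal value. In a vector problem each objective may take a whole interval of optimal values, and a strictly increasing function cannot be flat throughout an interval. Indeed, Example 4.1 shows that rescaling cannot in general produce image regularity along the front. Nevertheless, for continuous data on a compact set it always produces exactness, even for the quadratic penalty.

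The table gives the answer to the second question. Let $\ell$ be the number of objectives. Put $d=\ell-1$ if the Pareto solutions are to be preserved, and $d=\ell$ if all local Pareto solutions are to be preserved as well.

| | Scales that suffice for every problem | Scales that all fail for some problem |
|---|---|---|
| $d=1$ | Lipschitz | continuously differentiable |
| $d=2$ | $\alpha$-Hölder, for any prescribed $\alpha<1$ | absolutely continuous |
| $d\ge3$ | Hölder with exponent $1/(d-1)$ | Hölder with a larger exponent |

The counterexamples have linear objectives and one $C^\infty$ constraint.

Several ideas in the proofs come from elsewhere. Rounding objective values to a grid is standard in the approximation of Pareto sets [16]. We use it to reduce exactness to the construction of Cantor sets whose products avoid a hypersurface. Such constructions go back to Mycielski [17]. Fraser and Pramanik [18] and Denson, Pramanik and Zahl [19] obtained avoiding sets of dimension $1/(d-1)$ for patterns in $d$ variables. We adapt their selection schemes and add a correlation inequality to reach the endpoint Hölder estimate. For the converse we construct a random function by a martingale argument in the spirit of Shmerkin and Suomala [20], made uniform over all product measures with sufficiently regular factors. As a by-product, the dimension bound in [18, Theorem 1.1] is shown to be optimal for $C^1$ functions of any number $d\ge3$ of variables.

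Section 2 fixes the notation and gives a criterion for exactness. Section 3 constructs the rescalings, and Sect. 4 shows that their regularity is optimal. Section 5 gives a scale that does not depend on the problem. Section 6 concludes.

## 2 Preliminaries and Rescalings in the Image Space

Let $C=\mathbb R^\ell_+$, $D=\mathbb R^m_+$ and $\mathbf 1=(1,\dots,1)^T$, and fix $e\in\operatorname{int}C$. The relations $\le$ and $<$ between vectors are meant in every coordinate. The length of an interval $I$ is $|I|$. Consider

$$\text{(VOP)}\qquad \min f(x),\quad\text{s.t. } x\in X,\ g(x)\in D .$$

Throughout, $X\subset\mathbb R^n$ is compact, $f:X\to\mathbb R^\ell$ and $g:X\to\mathbb R^m$ are continuous, and the feasible set $\mathcal R$ is nonempty.

As in [11], a point $\bar x\in\mathcal R$ is a *strong vector minimum point* (strong *vmp*) iff no $x\in\mathcal R$ satisfies $f(x)\le f(\bar x)$ and $f(x)\ne f(\bar x)$. It is a *weak vmp* iff no $x\in\mathcal R$ satisfies $f(x)<f(\bar x)$. The local notions restrict $x$ to a neighborhood of $\bar x$. The *local image regularity condition* at a local strong *vmp* $\bar x$ requires, for some $\delta>0$,

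$$\big((C\setminus\{0\})\times\{0\}\big)\cap\operatorname{cl}\operatorname{cone}\big(\mathcal K^\delta-C\times D\big)=\varnothing ,$$

where $\mathcal K^\delta=\{(f(\bar x)-f(x),g(x)):x\in X,\ \|x-\bar x\|<\delta\}$.

**Definition 2.1** A *penalty term* is a function $p:X\to[0,\infty)$ that vanishes on $\mathcal R$ and has a positive lower bound on every compact subset of $X\setminus\mathcal R$.

*Example 2.1* The separation functions of [11, Sect. 4] have the form $w(u,v;\pi)=u+\underline w(v,\pi)e$ with $\pi\in D$. Among their properties, $\underline w(\cdot,\pi)$ is nondecreasing and $\underline w(0,\pi)=0$. Call $\pi$ *definite* iff $\underline w(v,\pi)<0$ for all $v\in-D\setminus\{0\}$. For such $\pi$,

$$p_\pi(x):=-\underline w([g(x)]_-,\pi),\qquad [v]_-:=(\min\{v_j,0\})_j ,$$

is a penalty term. Indeed, on a compact infeasible set we have $\min_jg_j\le-s$ for some $s>0$. Monotonicity gives $p_\pi\ge\min_j(-\underline w(-se^j,\pi))>0$ there, where $e^j$ are the unit vectors of $\mathbb R^m$.

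Under Assumption $\mathcal C$ of [11], every $\pi\in\operatorname{int}D$ is definite. The same holds for the quadratic choice $\underline w(v,\pi)=-\sum_j\pi_j[v_j]_-^2$, which violates that assumption.

**Definition 2.2** A *scale* is a strictly increasing continuous function $\phi:\mathbb R\to\mathbb R$. A *rescaling* is a map $\Phi(y)=(\phi_1(y_1),\dots,\phi_\ell(y_\ell))$ whose components are scales.

The *measure of a scale* $\phi$ is defined by $\mu((a,b])=\phi(b)-\phi(a)$. It has no atoms and has full support. Replacing $f$ by $\Phi\circ f$ changes none of the solution sets above. The penalty problem of the rescaled problem is

$$(\mathrm{VPP})_{\Phi,\rho}\qquad\min_{x\in X}\ L_\rho(x):=\Phi(f(x))+\rho\,p(x)e,\qquad\rho>0 .$$

**Definition 2.3** Let $B\subset X$ be compact with $B\cap\mathcal R\neq\varnothing$. A rescaling $\Phi$ is *flat on $B$* iff there is $s>0$ such that every $x\in B$ with $0<p(x)\le s$ admits a point $x'\in B\cap\mathcal R$ with

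$$\Phi(f(x'))\le\Phi(f(x))+p(x)^2\mathbf 1. \tag{1}$$

**Lemma 2.1** *(i) If $\Phi$ is flat on $X$, then* (VOP) *and $(\mathrm{VPP})_{\Phi,\rho}$ have the same strong vmps for all large $\rho$.*

*(ii) Let $\Phi$ be flat on $B$, and let $\bar x$ be a strong vmp of $f$ on $B\cap\mathcal R$. If $B$ is a neighborhood of $\bar x$ in $X$, then $\bar x$ is a local strong vmp of $(\mathrm{VPP})_{\Phi,\rho}$ for every $\rho>0$.*

*Proof* (i) Take $\rho$ so large that, for each $i$, $\rho e_i>s$ and $\rho se_i$ exceeds the oscillation of $\phi_i\circ f_i$ on $X$. Every infeasible $x$ then admits a feasible $x'$ with $L_\rho(x')<L_\rho(x)$. For $p(x)\le s$ this follows from (1), and for $p(x)>s$ any feasible point will do. Hence the strong *vmps* of $L_\rho$ on $X$ are those of $L_\rho$ on $\mathcal R$, where $L_\rho=\Phi\circ f$.

(ii) Suppose that $x^k\to\bar x$, $L_\rho(x^k)\le L_\rho(\bar x)$ and $L_\rho(x^k)\ne L_\rho(\bar x)$. For large $k$, the point $x^k$ lies in $B$ and is therefore infeasible. Continuity of $\Phi\circ f$ forces $p(x^k)\to0$. So, for large $k$, (1) gives $x'\in B\cap\mathcal R$ with $\Phi(f(x'))<L_\rho(x^k)\le\Phi(f(\bar x))$. This is a contradiction. □

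For a nonempty compact set $Y\subset\mathbb R^\ell$, we use the following version of the scalarization function of [21]:

$$\tau_Y(z):=\min_{y\in Y}\max_i\,(y_i-z_i).$$

It is nonincreasing and 1-Lipschitz in the maximum norm. Moreover,

$$\tau_Y(z+t\mathbf 1)=\tau_Y(z)-t,\qquad \tau_Y(z)\le0\iff z\in Y+C. \tag{2}$$

**Lemma 2.2** *Let $\Phi$ be a rescaling with measures $\mu_i$, and let $K_i\subset\mathbb R$ be nonempty compact sets with $\mu_i(\mathbb R\setminus K_i)\le\varepsilon$. Suppose that $|\tau_Y|>r>0$ on $K_1\times\dots\times K_\ell$. If $\tau_Y(z)\le r$ and $z_i\le\max K_i$ for all $i$, then $\Phi(y)\le\Phi(z)+\varepsilon\mathbf 1$ for some $y\in Y$.*

*Proof* Put $z_i'=\min(K_i\cap[z_i,\infty))$. Then $\tau_Y(z')\le\tau_Y(z)\le r$, and hence $\tau_Y(z')<0$. By (2), some $y\in Y$ satisfies $y\le z'$. Since the interval $(z_i,z_i')$ misses $K_i$, we get $\phi_i(y_i)\le\phi_i(z_i')\le\phi_i(z_i)+\varepsilon$. □

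A set $Z\subset\mathbb R^d$ is a *weak antichain* iff it contains no points $z<z'$. By (2) and monotonicity, $\tau_Y^{-1}(0)$ is a closed weak antichain.

**Lemma 2.3** *Let $Z\subset\mathbb R^d$ be a weak antichain.*

*(i) $Z$ meets at most $dN^{d-1}$ of the $N^d$ half-open cubes of side $1/N$ that partition $[0,1)^d$.*

*(ii) Let $d\ge2$ and fix $i$. For all but countably many $c$, the slice $Z\cap\{z_i=c\}$, viewed in $\mathbb R^{d-1}$, is a weak antichain.*

*Proof* (i) The cubes form $N^d-(N-1)^d\le dN^{d-1}$ chains in the direction $\mathbf 1$, and $Z$ meets at most one cube of each chain.

(ii) If the slice at $c$ contains points $a_c<b_c$, choose a rational point $q_c$ with $a_c<q_c<b_c$. If $c<c'$ and $q_c=q_{c'}$, then $(c,a_c)<(c',b_{c'})$, which is impossible. Thus $c\mapsto q_c$ is injective. □

## 3 Exact Penalization Without Regularity Conditions

By Lemma 2.2, the measures of the scales should be concentrated on sets whose product avoids $\tau_Y^{-1}(0)$. They must also charge every interval, and be spread out enough to give Hölder scales.

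**Definition 3.1** An exponent $\alpha\in(0,1]$ is *$d$-admissible* iff one of the following holds: $d=1$; or $d=2$ and $\alpha<1$; or $d\ge3$ and $\alpha\le1/(d-1)$.

We use Harris's inequality [22]: if $E_1,\dots,E_k$ are decreasing events for finitely many independent Bernoulli variables, then $\mathbb P(\bigcap_jE_j)\ge\prod_j\mathbb P(E_j)$.

**Lemma 3.1** *Let $\alpha$ be $d$-admissible, $Z\subset\mathbb R^d$ a weak antichain, $T$ a nondegenerate compact interval and $\varepsilon>0$. There are nonnegative step functions $\omega_1,\dots,\omega_d$, supported in $T$, such that $\prod_i\operatorname{supp}\omega_i$ misses $Z$ and*

$$\int_T\omega_i\ge|T|-\varepsilon,\qquad\int_I\omega_i\le|I|+\varepsilon|I|^\alpha\quad\text{for every interval } I. \tag{3}$$

*Proof* After an increasing affine change of variable, we may assume $T=[0,1]$ and $\varepsilon<1$. If $d=1$, then $Z$ has at most one point. We remove a short open interval around it from $T$ and take the indicator of what remains.

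Let $d\ge2$, so that $\alpha<1$ and $\alpha(d-1)\le1$. Put $\eta=\varepsilon/4$. Let $N$ be a large power of two, and let $M$ be the power of two with $N^\alpha/\eta\le M<2N^\alpha/\eta$. In each coordinate, divide $[0,1)$ into $N$ equal half-open *cells*. In the first $d-1$ coordinates, group consecutive cells into $M$ equal *blocks*.

A $d$-tuple of cells is *bad* if its product meets $Z$. A cell of the last coordinate is *light* if it is the last entry of at most $dN^{d-2}/\eta$ bad tuples. By Lemma 2.3(i), all but at most $\eta N$ of these cells are light.

Mark each cell of the first $d-1$ coordinates independently with probability $q=M/(\eta N)$. Note that $q\to0$ as $N\to\infty$. A given block contains no marked cell with probability at most $\exp(-1/\eta)\le\eta$. Let $E_0$ be the event that each of these coordinates has at most $2\eta M$ such blocks. By Chebyshev's inequality, $\mathbb P(E_0)\to1$.

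A light cell is *free* if no bad tuple ending in it has all its other cells marked. We have

$$q^{d-1}N^{d-2}\le(2/\eta^2)^{d-1}N^{\alpha(d-1)-1}\le(2/\eta^2)^{d-1}.$$

Hence, for large $N$, Harris's inequality shows that a light cell is free with probability at least

$$(1-q^{d-1})^{dN^{d-2}/\eta}\ge\exp\big(-2d\eta^{-1}(2/\eta^2)^{d-1}\big)=:2\delta .$$

Choose a power of two $R$ with $R^{\alpha-1}\le\eta\delta$. Neither $\delta$ nor $R$ depends on $N$. Divide the last copy of $[0,1)$ into $R$ equal intervals $J$. Let $E_J$ be the event that at least a fraction $\delta$ of the light cells in $J$ are free; it holds automatically if $J$ has no light cell. Otherwise the fraction lies in $[0,1]$ and has mean at least $2\delta$, so $\mathbb P(E_J)\ge\delta$. These events are decreasing, and therefore $\mathbb P(\bigcap_JE_J)\ge\delta^R$. For large $N$, some marking thus belongs to $E_0$ and to every $E_J$. Fix it.

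For $i<d$, choose one marked cell in each block that has one. Let $\omega_i$ spread the mass $1/M$ uniformly over the middle half of each chosen cell. In each $J$, let $\omega_d$ spread a mass equal to the total length of the light cells of $J$ uniformly over the middle halves of its free cells. The product of the supports misses $Z$, and each total mass is at least $1-2\eta$.

It remains to bound the mass of an interval $I$. The blocks, or the intervals $J$, contained in $I$ contribute at most $|I|$. At most two others meet $I$. For $i<d$, each of them contributes at most

$$M^{-1}\min\{1,2N|I|\}\le M^{-1}(2N|I|)^\alpha\le2\eta|I|^\alpha .$$

For $i=d$ we have $\omega_d\le2/\delta$, so each contributes at most

$$(2/\delta)\min\{|I|,1/R\}\le(2/\delta)R^{\alpha-1}|I|^\alpha\le2\eta|I|^\alpha .$$

This proves (3). □

Let $J_1,J_2,\dots$ enumerate the nonempty bounded open intervals with rational endpoints.

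**Lemma 3.2** *Let $\Gamma_1,\Gamma_2,\dots$ be closed weak antichains in $\mathbb R^\ell$. Assume that either*

*(i) $\ell\ge2$, $\alpha$ is $(\ell-1)$-admissible and all $\Gamma_j$ equal one set $\Gamma$; or*

*(ii) $\alpha$ is $\ell$-admissible.*

*Then there are nonzero measures $\nu_{i,k}$, for $1\le i\le\ell$ and $k\ge1$, with mass at most one and compact supports $K_{i,k}\subset J_k$, such that $\nu_{i,k}(I)\le|I|^\alpha$ for every interval $I$, and every product $K_{1,k_1}\times\dots\times K_{\ell,k_\ell}$ misses every $\Gamma_j$.*

*Proof* Each $\nu_{i,k}$ is introduced as Lebesgue measure on a nondegenerate compact subinterval of $J_k$ of length at most one. It is then modified by a sequence of *thinnings*. To thin $d$ of the coordinates against a weak antichain $Z\subset\mathbb R^d$, apply Lemma 3.1 with $T$ containing all present supports. Then multiply every present measure of those coordinates by the corresponding $\omega_i$. Supports can only shrink, and afterwards all products of the present supports in those coordinates miss $Z$.

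By (3), every interval $I\subset T$ satisfies

$$|I|-\varepsilon(1+2|T|^\alpha)\le\int_I\omega_i\le|I|+\varepsilon|I|^\alpha .$$

At any time there are finitely many measures, and their densities are step functions. We can therefore choose $\varepsilon$ in the $t$-th thinning so that each measure loses at most the fraction $2^{-t}$ of its total mass, and gains at most $2^{-t}|I|^\alpha$ on any interval $I$.

In case (ii), stage $k$ introduces $\nu_{1,k},\dots,\nu_{\ell,k}$ and then thins all $\ell$ coordinates against $\Gamma_1,\dots,\Gamma_k$ in turn.

In case (i), introduce the measures one at a time. Let $S_i$ be the union of the present supports in coordinate $i$, possibly empty. We maintain the condition that $\prod_iS_i$ misses $\Gamma$. To introduce $\nu_{i,k}$, use Lemma 2.3(ii) to choose $c\in J_k$ for which the slice $\Gamma\cap\{z_i=c\}$ is a weak antichain. Thin the other $\ell-1$ coordinates against this slice. The compact set $\{c\}\times\prod_{j\ne i}S_j$ now misses the closed set $\Gamma$. This remains true when $\{c\}$ is replaced by a sufficiently short interval around $c$, on which we start $\nu_{i,k}$.

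In both cases, the successive versions of each measure have nested compact supports, and they give each interval $I$ mass at most $2|I|^\alpha$. Their total masses stay above $\prod_{t\ge1}(1-2^{-t})>0$ times the initial mass. A weak limit point is therefore nonzero, satisfies the same interval bound, and is supported in all these supports. One half of it is the required measure. □

We can now prove the main existence result.

**Theorem 3.1** (Exact penalization) *Consider* (VOP) *with compact $X$ and continuous data, and let $p$ be any penalty term.*

*(i) Let $\ell\ge2$ and let $\alpha$ be $(\ell-1)$-admissible. There is an $\alpha$-Hölder rescaling $\Phi$ such that* (VOP) *and $(\mathrm{VPP})_{\Phi,\rho}$ have the same strong vmps for every $\rho\ge1$.*

*(ii) Let $\ell\ge1$ and let $\alpha$ be $\ell$-admissible. There is an $\alpha$-Hölder rescaling with the property in (i) such that, in addition, every local strong vmp of* (VOP) *is a local strong vmp of $(\mathrm{VPP})_{\Phi,\rho}$ for every $\rho>0$.*

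*Proof* In case (i), let $B_j=X$ for all $j$. In case (ii), let $B_1=X$, and let $B_2,B_3,\dots$ run through those intersections of $X$ with closed balls of rational center and radius that meet $\mathcal R$. Put $\tau_j=\tau_{f(B_j\cap\mathcal R)}$, and apply Lemma 3.2 to the sets $\Gamma_j=\tau_j^{-1}(0)$.

Let $K_i^N=\bigcup_{k\le N}K_{i,k}$. By compactness, there is $r_N>0$ such that $|\tau_j|>r_N$ on $\prod_iK_i^N$ for all $j\le N$. The sets $\{x\in B_j:\tau_j(f(x))\ge r_N\}$ are compact and miss $\mathcal R$. Hence there are numbers $1\ge s_1>s_2>\cdots$, tending to zero, such that

$$j\le N,\quad x\in B_j,\quad p(x)\le s_N\quad\Longrightarrow\quad\tau_j(f(x))\le r_N. \tag{4}$$

Define

$$\mu_i:=\sum_{k\ge1}2^{-k}s_k^2\,\nu_{i,k},\qquad\phi_i(t):=\mu_i((-\infty,t]).$$

The function $\phi_i$ is $\alpha$-Hölder. It is strictly increasing because $\mu_i$ charges every $J_k$. Moreover, $\mu_i(\mathbb R\setminus K_i^N)\le s_{N+1}^2$.

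Fix $j$, and choose $N_0\ge j$ with $\max K_i^{N_0}\ge\max_Xf_i$ for all $i$. If $x\in B_j$ and $0<p(x)\le s_{N_0}$, then $s_{N+1}<p(x)\le s_N$ for some $N\ge N_0$. By (4), Lemma 2.2 applies to $z=f(x)$ and the sets $K_i^N$, with $\varepsilon=s_{N+1}^2<p(x)^2$. This gives (1). Thus $\Phi$ is flat on every $B_j$.

By Lemma 2.1(i), the strong *vmps* of the two problems coincide for all $\rho\ge\rho_0$, for some $\rho_0>0$. In case (ii), each local strong *vmp* is a strong *vmp* on $B_j\cap\mathcal R$ for some $B_j$ that is a neighborhood of it, so Lemma 2.1(ii) applies. Replacing $\Phi$ by $\Phi/\rho_0$ finishes the proof. □

For separation functions, this yields one multiplier for the whole front.

**Corollary 3.1** *Let $w$ be as in Example 2.1, let $\hat\pi$ be definite, and let $\Phi$ be given by either part of Theorem 3.1 for $p=p_{\hat\pi}$. Put*

$$\mathcal L(x,\pi)=\Phi(f(x))-\underline w([g(x)]_-,\pi)e .$$

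*For every strong vmp $\bar x$ of* (VOP)*, the pair $(\bar x,\hat\pi)$ is a generalized Lagrange saddle point in the sense of* [11]*. That is, for all $x\in X$ and $\pi\in D$,*

$$\mathcal L(\bar x,\hat\pi)-\mathcal L(x,\hat\pi)\notin C\setminus\{0\},\qquad\mathcal L(\bar x,\pi)-\mathcal L(\bar x,\hat\pi)\notin C\setminus\{0\}.$$

*Proof* The first relation is Theorem 3.1 with $\rho=1$. The second holds because $\mathcal L(\bar x,\cdot)$ is constant. □

## 4 Sharpness of the Exponents

For a scale $\phi$, consider the Borel set

$$G(\phi):=\Big\{t\in\mathbb R:\liminf_{r\downarrow0}\frac{\phi(t)-\phi(t-r)}r>0\Big\}.$$

**Lemma 4.1** *(i) The measure of $\phi$ is concentrated on $G(\phi)$. In particular, $G(\phi)$ is dense.*

*(ii) Let $\bar x\in\mathcal R$ satisfy $f_i(\bar x)\in G(\phi_i)$ for all $i$. Suppose there are points $x_r\in X$ with $x_r\to\bar x$, $f(x_r)=f(\bar x)-r\mathbf 1$ and $p(x_r)=o(r)$ as $r\downarrow0$. Then $\bar x$ is not a local weak vmp of $(\mathrm{VPP})_{\Phi,\rho}$ for any $\rho>0$.*

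*Proof* (i) The measure of $\phi$ is the image of Lebesgue measure on $\phi(\mathbb R)$ under $\phi^{-1}$. The monotone function $\phi^{-1}$ has a finite derivative almost everywhere. If it has one at $\phi(t)$, then $t\in G(\phi)$.

(ii) For some $\kappa>0$ and all small $r$, we have $L_\rho(x_r)\le L_\rho(\bar x)-\kappa r\mathbf 1+\rho p(x_r)e<L_\rho(\bar x)$. □

The next example shows that Theorem 3.1 cannot be obtained by rescaling so as to meet the hypothesis of [11, Theorem 4.2].

*Example 4.1* Let $X=[-1,1]^2$, $f(x)=x$ and $g(x)=(x_1+x_2)^3$. The strong *vmps* are the points $(t,-t)$ with $|t|\le1$. Take any rescaling and any $t\in G(\phi_1)\cap(-1,1)$. In the rescaled problem with reference point $(t,-t)$, the point $(t-r,-t)$ has the image

$$\big((\phi_1(t)-\phi_1(t-r),\,0),\,-r^3\big).$$

After division by its first entry, this tends to $((1,0),0)$. So for every rescaling, local image regularity fails on a dense subset of the strong *vmps*. Yet by Theorem 3.1(i), a Lipschitz rescaling makes any given penalty term exact at all of them.

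To apply Lemma 4.1(ii), we need a front that meets $\prod_iG(\phi_i)$ for all sufficiently regular scales. The following theorem provides it.

**Theorem 4.1** *For every $d\ge3$ there is $h\in C^1(\mathbb R^d)$, with all partial derivatives in $[1/2,3/2]$, that has the following property. Let $\mu_1,\dots,\mu_d$ be probability measures on $[0,1)$ such that, for some $A>0$ and $\alpha>1/(d-1)$,*

$$\mu_i(I)\le A|I|^\alpha\quad\text{for every interval } I. \tag{5}$$

*Then the image of $\mu=\mu_1\otimes\dots\otimes\mu_d$ under $h$ has a continuous density.*

*Proof* *Step 1: a random function.* Fix a smooth function $\chi$ with compact support in $(-1,1)^d$ and $\sum_{j\in\mathbb Z^d}\chi(y-j)^2=1$. Let $\xi_{k,j}$, for $k\ge1$ and $j\in\{0,\dots,2^k\}^d$, be independent standard normal variables. With $a_k=\theta k^{-3}2^{-k}$, put

$$h_0(y)=\sum_iy_i,\qquad h_k(y)=h_{k-1}(y)+a_k\sum_j\xi_{k,j}\,\chi(2^ky-j).$$

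At most $2^d$ terms of the last sum are nonzero at any point, and $\mathbb E\max_j|\xi_{k,j}|=O(\sqrt k)$. Hence $\sum_k\mathbb E\|h_k-h_{k-1}\|_{C^1}=O(\theta)$. Fix $\theta>0$ so small that, with positive probability,

$$\sum_k\|h_k-h_{k-1}\|_{C^1}\le1/2. \tag{6}$$

On this event, $h_k$ converges to a $C^1$ function $h$, and all partial derivatives of $h$ and of the $h_k$ lie in $[1/2,3/2]$.

Let $\sigma_k^2=\sum_{t>k}a_t^2$, so that $\sigma_k=2^{-k+o(k)}$. Let $\gamma_k$ be the centered normal density with variance $\sigma_k^2$. For a finite measure $\lambda$ on $[0,1)^d$, define

$$U_k(\lambda,c):=\int\gamma_k(c-h_k(y))\,d\lambda(y).$$

For $y\in[0,1)^d$, the increment $h_k(y)-h_{k-1}(y)$ is centered normal with variance $a_k^2$, and it is independent of the earlier levels. Since $\sigma_{k-1}^2=a_k^2+\sigma_k^2$, the conditional mean of $U_k(\lambda,c)$ given those levels is $U_{k-1}(\lambda,c)$.

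*Step 2: an estimate for discrete product measures.* It suffices to treat rational $\alpha\in(1/(d-1),1]$. For each such $\alpha$, fix $\varepsilon>0$ with

$$d\alpha-1-(2d+2)\varepsilon>\alpha. \tag{7}$$

Write $N=2^k$, $\eta_k=N^{-\varepsilon}$, $\delta_k=N^{-1-2\varepsilon}$ and $M_k=\lfloor N^\alpha\rfloor$. Let $\mathcal U_k$ be the set of products of $d$ uniform distributions on $M_k$-element subsets of the grid $\delta_k\mathbb Z\cap[0,1)$. It has at most $\exp(N^{\alpha+o(1)})$ elements.

Fix $\lambda\in\mathcal U_k$ and $c\in\mathbb R$. Split the integral $U_k(\lambda,c)$ into the contributions $Y_Q$ of the cubes $Q=N^{-1}(j+[0,1)^d)$. An interval of length $1/N$ contains at most $2N^{2\varepsilon}$ grid points, so

$$0\le Y_Q\le b_k:=\sigma_k^{-1}(2N^{2\varepsilon}/M_k)^d=N^{1+2d\varepsilon-d\alpha+o(1)}.$$

Condition on the levels before $k$. Then $Y_Q$ depends only on the variables $\xi_{k,j'}$ with $j'\in j+\{0,1\}^d$. Thus the $Y_Q$ are independent within each of the $2^d$ classes of $j$ modulo 2. Let $S$ be the sum over one class and $\bar S$ its conditional mean. Since $\exp(s)\le1+s+s^2$ for $|s|\le1$, the conditional expectations satisfy

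$$\mathbb E\exp\big(\pm\eta_k(S-\bar S)/b_k\big)\le\exp(\eta_k^2\bar S/b_k).$$

Markov's inequality gives $\mathbb P(|S-\bar S|>\eta_k(\bar S+1))\le2\exp(-\eta_k^2/b_k)$. Summing over the classes, we obtain

$$|U_k(\lambda,c)-U_{k-1}(\lambda,c)|\le\eta_k\big(U_{k-1}(\lambda,c)+2^d\big), \tag{8}$$

except with probability at most $2^{d+1}\exp(-N^{d\alpha-1-(2d+2)\varepsilon+o(1)})$.

We now use (7), a union bound and the Borel–Cantelli lemma. Almost surely, for each rational $\alpha$ as above and all large $k$, (8) holds for all $\lambda\in\mathcal U_k$ and all $c\in\delta_k\mathbb Z\cap[-k,k]$. Fix an outcome that has this property and satisfies (6).

Inequality (8) is preserved under convex combinations of the measures $\lambda$. A probability vector with entries at most $1/M_k$ is a convex combination of uniform distributions on $M_k$-element sets, because these are the vertices of the polytope of such vectors. Therefore (8) holds for every product of probability measures on the grid whose atoms are at most $1/M_k$.

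*Step 3: general measures.* Let $\mu$ satisfy (5), and let $|c|\le k-1$. Round $c$ and every coordinate of $y$ down to $\delta_k\mathbb Z$. This gives a number $c'$ and an image $\mu'$ of $\mu$. For large $k$, the factors of $\mu'$ have atoms at most $A\delta_k^\alpha\le1/M_k$. So (8) holds for $(\mu',c')$.

For $t\in\{k-1,k\}$, rounding changes $c-h_t(y)$ by at most $(2d+1)\delta_k$. For large $k$ and $|s-s'|\le(2d+1)\delta_k$, we have

$$|\gamma_t(s')-\gamma_t(s)|\le\eta_k(\gamma_t(s)+1). \tag{9}$$

Indeed, if $|s|\le k\sigma_t$, then $|\log(\gamma_t(s')/\gamma_t(s))|=O(k\delta_k/\sigma_t)=o(\eta_k)$. Otherwise both values are at most $\sigma_t^{-1}\exp(-(k-1)^2/2)\le\eta_k$.

Integrating (9) gives $|U_t(\mu',c')-U_t(\mu,c)|\le\eta_k(U_t(\mu,c)+1)$. Together with (8), this yields

$$\log(1+U_k(\mu,c))-\log(1+U_{k-1}(\mu,c))=O(\eta_k),$$

uniformly for $|c|\le k-1$. Since $\sum_k\eta_k<\infty$, the continuous functions $U_k(\mu,\cdot)$ converge locally uniformly. On the other hand, $h_k\to h$ and $\sigma_k\to0$, so the measures $U_k(\mu,c)\,dc$ converge weakly to the image of $\mu$ under $h$. The limit function is therefore a continuous density of that image. □

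*Remark 4.1* If the $\mu_i$ are supported on compact sets $K_i$, then $h(K_1\times\dots\times K_d)$ contains the nonempty open set where the density is positive. Now let $E\subset[0,1]$ be a Borel set of Hausdorff dimension greater than $1/(d-1)$. By Frostman's lemma [23, Chap. 8], $E\cap[0,1)$ contains $d$ disjoint compact sets carrying measures that satisfy (5). Hence $h$ takes a rational value at some $d$-tuple of distinct points of $E$. For the countable family $\{h-c:c\in\mathbb Q\}$, the dimension $1/(d-1)$ of the avoiding set in [18, Theorem 1.1] is thus the largest possible among Borel sets.

Let $\mathcal S_1$ be the class of $C^1$ scales and $\mathcal S_2$ the class of locally absolutely continuous scales. For $d\ge3$, let $\mathcal S_d$ consist of the scales that are locally Hölder with some exponent greater than $1/(d-1)$.

**Theorem 4.2** (Sharpness) *There are problems* (VOP) *with a box $X$, linear objectives and one $C^\infty$ constraint that have the following properties for the penalty term $p=-[g]_-$.*

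*(i) For each $\ell\ge2$ there is a problem such that, for every rescaling $\Phi$ with components in $\mathcal S_{\ell-1}$, some strong vmp of* (VOP) *is not a local weak vmp of $(\mathrm{VPP})_{\Phi,\rho}$ for any $\rho>0$.*

*(ii) For each $\ell\ge1$ there is a problem such that, for every rescaling $\Phi$ with components in $\mathcal S_\ell$, some local strong vmp of* (VOP) *is not a local weak vmp of $(\mathrm{VPP})_{\Phi,\rho}$ for any $\rho>0$.*

*Proof* Let $h(y)=\sum_iy_i$ for $d\le2$, and let $h$ be given by Theorem 4.1 for $d\ge3$. We claim that, for all $\phi_1,\dots,\phi_d\in\mathcal S_d$,

$$h(G_1\times\dots\times G_d)\ \text{has nonempty interior, where } G_i=G(\phi_i)\cap(0,1). \tag{10}$$

For $d=1$, the derivative of $\phi_1$ is positive on some subinterval of $(0,1)$. For $d=2$, Lemma 4.1(i) and absolute continuity show that $G_1$ and $G_2$ have positive Lebesgue measure. Their sum contains an interval by Steinhaus's theorem. For $d\ge3$, restrict the measure of $\phi_i$ to a compact subset of $G_i$ of positive measure, and normalize it. These measures satisfy (5), so Remark 4.1 applies. This proves (10).

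In each case we specify a closed feasible set $\mathcal R$ and let $g$ be a nonpositive $C^\infty$ function on $\mathbb R^n$ with zero set $\mathcal R$. Such a function exists for every closed set. Its gradient vanishes on $\mathcal R$, so $p(x)=O(\|x-\bar x\|^2)$ near each $\bar x\in\mathcal R$.

(i) Let $d=\ell-1$ and $b>\max_{[0,1]^d}|h|$. Put

$$X=[0,1]^d\times[-b,b],\qquad f(y,t)=(y,t),\qquad\mathcal R=\{(y,t)\in X:h(y)+t\ge0\}.$$

By (10) and the density of $G(\phi_\ell)$, there is $\bar y\in\prod_{i\le d}G_i$ with $-h(\bar y)\in G(\phi_\ell)$. The point $\bar x=(\bar y,-h(\bar y))$ is a strong *vmp*, because $h$ increases strictly in each variable. Lemma 4.1(ii) applies with $x_r=\bar x-r\mathbf 1$.

(ii) Let $d=\ell$, and let $c_1,c_2,\dots$ enumerate $\mathbb Q$. Put $X=[0,1]^\ell\times[0,1]$, $f(y,t)=y$ and

$$\mathcal R=\big([0,1]^\ell\times\{0\}\big)\cup\bigcup_{j\ge1}\{(y,1/j)\in X:h(y)\ge c_j\}.$$

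This set is closed. By (10), there are $\bar y\in\prod_iG_i$ and $j$ with $h(\bar y)=c_j$. The point $(\bar y,1/j)$ is a local strong *vmp*, and Lemma 4.1(ii) applies with $x_r=(\bar y-r\mathbf 1,1/j)$. □

## 5 A Scale Independent of the Problem

The scales of Theorem 3.1 are built from the problem. For semialgebraic data this can be avoided, at the cost of a smaller exponent and a generic choice of origin. For a scale $\phi$ and $c\in\mathbb R$, write $\Phi_c(y)=(\phi(y_i-c))_{i\le\ell}$.

**Definition 5.1** A scale $\phi$ is *universal for $\ell$ objectives* iff the following holds for every (VOP) with $\ell$ objectives, semialgebraic $X$ and $f$, and a continuous semialgebraic penalty term $p$. For almost every $c\in\mathbb R$, the problems (VOP) and $(\mathrm{VPP})_{\Phi_c,\rho}$ have the same strong *vmps* for all large $\rho$.

**Theorem 5.1** *If $0<\alpha<1/\ell$, there is an $\alpha$-Hölder scale that is universal for $\ell$ objectives. If $1/\ell<\alpha\le1$, there is none.*

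*Proof* Let $\alpha<1/\ell$. In each $J_k$, choose a self-similar Cantor set $K_k$ of dimension $\alpha$. Let $\nu_k$ be a positive multiple of its natural measure, with mass at most one and $\nu_k(I)\le|I|^\alpha$. For $0<r\le1$, the set $K^N=(K_1\cup\dots\cup K_N)^\ell$ is covered by at most $A_Nr^{-\ell\alpha}$ cubes of side $r$, with $A_N$ independent of $r$. Choose $r_N\le1$ decreasing strictly to zero, with $3A_Nr_N^{1-\ell\alpha}\le2^{-N}$. Let $\phi$ be the distribution function of

$$\sum_k2^{-k}\exp(-1/r_k)\,\nu_k .$$

It is an $\alpha$-Hölder scale.

Given a problem, put $\tau=\tau_{f(\mathcal R)}$. Since $\tau$ is 1-Lipschitz, the numbers within $r_N$ of $\tau(K^N)$ form a set of measure at most $2^{-N}$. By (2) and the Borel–Cantelli lemma, almost every $c$ has the property that $|\tau|>r_N$ on $K^N+c\mathbf 1$ for all large $N$. Fix such a $c$.

If $\tau(f(x))$ is positive and small, choose $N$ with $r_{N+1}<\tau(f(x))\le r_N$. Lemma 2.2 gives $x'\in\mathcal R$ with

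$$\Phi_c(f(x'))\le\Phi_c(f(x))+\exp\big(-1/\tau(f(x))\big)\mathbf 1. \tag{11}$$

If $\tau(f(x))\le0$, then (2) gives the same inequality without the last term.

The function $\max\{\tau\circ f,0\}$ is continuous and semialgebraic on the compact set $X$, and it vanishes wherever $p$ does. By the Łojasiewicz inequality [24, Corollary 2.6.7], it is at most $Ap^\beta$ for some $A,\beta>0$. Thus (11) implies (1) when $p(x)$ is small. So $\Phi_c$ is flat on $X$, and Lemma 2.1(i) shows that $\phi$ is universal.

Now let $\phi$ be $\alpha$-Hölder with $\alpha>1/\ell$. By Lemma 4.1(i), the measure of $\phi$ charges some compact set $K\subset G(\phi)$. The product measure shows that $K^\ell$ has Hausdorff dimension at least $\ell\alpha>1$. By the projection theorem [23, Chap. 9], a compact set of dimension greater than one projects onto a set of positive length on almost every line through the origin. Hence there is $a\in\operatorname{int}C$ with $\sum_ia_i=1$ such that $S=\{-\langle a,z\rangle:z\in K^\ell\}$ has positive measure.

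Take $X=[-b,b]^\ell$ with $b$ large, $f(x)=x$, $g(x)=\langle a,x\rangle^3$ and $p=-[g]_-$. For $c=-\langle a,z\rangle\in S$, the point $\bar x=z+c\mathbf 1$ is a strong *vmp* in the interior of $X$. Its coordinates lie in $G(\phi(\cdot-c))$. Lemma 4.1(ii) applies with $x_r=\bar x-r\mathbf 1$, so exactness fails for every $c\in S$. Therefore $\phi$ is not universal. □

## 6 Conclusions

For a vector problem with continuous data on a compact set, any prescribed penalty term becomes exact on the entire Pareto set after a rescaling of the objectives. The local image regularity condition cannot always be obtained in this way. What limits the method is the regularity of the scales. The optimal Hölder exponent is $1/(\ell-2)$ for global solutions when $\ell\ge4$, and $1/(\ell-1)$ for local solutions when $\ell\ge3$. Theorems 3.1 and 4.2 also give the thresholds for fewer objectives.

These are existence results, and by Theorem 4.2 the scales cannot in general be smooth. For a scale common to all semialgebraic problems the threshold is $1/\ell$. We have not decided whether that last endpoint is attained.
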